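# The minimax noise level in linear regression with dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $\beta$-mixing data, the excess risk of least squares is governed by the variance in the Central Limit Theorem. We ask whether a learner who knows a bound on the mixing coefficients can do better. For bounded stationary data and any summable bound, we determine the local asymptotic minimax risk, with its constant, at every process with nondegenerate design. If the bound never vanishes, least squares is optimal. If it asserts independence beyond lag $r\ge1$, least squares is generically suboptimal, and it can lose a factor of order $r$ or more. It is optimal at all $m$-dependent processes exactly when $r\ge 2m$.

## 1 Introduction

For independent data, the asymptotic variance of ordinary least squares (OLS) plays two roles. It describes the error of OLS in finite samples [11, 14], and in the absence of a model no estimator can improve on it [18]. Ziemann, Tu, Pappas and Matni [20] extended the first statement to $\beta$-mixing data. After a burn-in, the excess risk of OLS is of order $\operatorname{tr}\Sigma_{\rm CLT}/n$, where $\Sigma_{\rm CLT}$ is the long-run covariance of the interaction between noise and covariates. They call this variance the noise level of the problem.

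This paper concerns the second statement. A bound on the mixing coefficients normally enters a theorem as a technical hypothesis. It is also information about the law of the data, which OLS ignores. Can a learner use this hypothesis to get below the noise level?

The difficulty lies in proving a matching lower bound. One must perturb an arbitrary stationary process in a prescribed direction without violating its mixing bound. If that bound vanishes at some lag, the perturbation has to satisfy infinitely many quadratic equations exactly. There need not be any innovations to perturb, since a finitely dependent process need not be a finite-window function of an iid sequence [3].

### 1.1 Contributions

The answer rests on two observations. First, independence supplies control variates. If the data $Z_t=(X_t,Y_t)$ are $r$-dependent, then the sample covariance of $f(Z_{\le t})$ and $g(Z_{>t+r})$ estimates zero. It may still be correlated with the error of OLS, because an observation in the gap can depend on both sides. For example, let $X_t=\xi_t$ and $Y_t=\xi_{t+1}$ for iid signs $\xi_t$. Then
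$$X_tY_t=Y_{t-1}X_{t+1}. \tag{1.1}$$
The left side drives the error of OLS. The two factors on the right are independent under *every* $1$-dependent law. Subtracting their sample covariance from OLS is therefore legitimate throughout that class, and here it cancels the leading error term.

Second, such control variates are the only source of improvement. We show that any direction which respects $r$-dependence to first order can be approximated by a curve of processes that are exactly stationary and $r$-dependent. Together these observations give our main result.

**Informal version of Theorem 3.1.** *Suppose the learner knows that $\beta(k)\le b(k)$ for all $k$, and let $r\le\infty$ be the last lag at which $b$ is positive. The best excess risk attainable uniformly near a process $P$ is asymptotically*
$$\frac{\operatorname{tr}\Sigma_r(P)}{n},$$
*where $\Sigma_r$ is what remains of $\Sigma_{\rm CLT}$ after products of past and future across a gap of length $r$ are projected out.*

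Thus the noise level of a problem depends on what is assumed as well as on the data, and the assumption enters through a single number.

**Applicability.** The theorem covers two kinds of hypotheses.

- Geometric and summable polynomial mixing bounds have $r=\infty$. For these, $\operatorname{tr}\Sigma_{\rm CLT}$ is a lower bound at every instance.
- Sliding windows of iid data, finite impulse response systems with iid inputs and noise, and overlapping sums of independent increments have $r<\infty$. For overlapping sums of known length, the inflation caused by dependence can be removed entirely.

**Outline.** Section 2 sets up the problem. Section 3 states the results and discusses earlier work. Section 4 presents the ingredients of the proof, and Section 5 concludes. Proofs are in Appendix A.

## 2 Preliminaries

**Notation.** Observations $Z_t=(X_t,Y_t)\in\mathbb R^d\times\mathbb R$ lie in a fixed closed cube $\mathsf Z$ centered at the origin. A *law* is a stationary probability measure on $\mathsf Z^{\mathbb Z}$. Laws carry the weak topology. A *local function* $F$ is a bounded measurable function of finitely many $Z_t$. We write $F_t$ for its shift by $t$ and $PF$ for its mean under $P$.

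**$\beta$-mixing and Envelopes.** Let $\beta_P(k)$ be the total variation distance between the joint distribution of $(Z_{\le0},Z_{\ge k})$ and the product of its marginals. The law is *$r$-dependent* if $\beta_P(r+1)=0$. An *envelope* is a nonincreasing summable sequence $b(1),b(2),\ldots$ in $[0,1]$. Its *range* is $r=\sup\{k:b(k)>0\}$, with $\sup\emptyset=0$. The class
$$\mathcal P(b)=\{P:\beta_P(k)\le b(k)\text{ for all }k\ge1\}$$
is compact, because total variation is weakly lower semicontinuous.

**Problem Formulation.** Let $\Sigma_X=\mathbf E[XX^{\mathsf T}]\succ0$ and $M_\star=\Sigma_X^{-1}\mathbf E[XY]$. Realizability is not assumed. The excess risk of $M\in\mathbb R^d$ is $\mathrm{ER}_P(M)=\|\Sigma_X^{1/2}(M-M_\star)\|^2$. For a sequence of estimators $\widehat M=(\widehat M_n(Z_{1:n}))$, define the local risk
$$\overline{\mathcal R}(\widehat M;P,b)=\inf_{\mathcal U\ni P}\ \limsup_{n\to\infty}\ \sup_{Q\in\mathcal U\cap\mathcal P(b)}n\,\mathbf E_Q\,\mathrm{ER}_Q(\widehat M_n), \tag{2.1}$$
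where $\mathcal U$ ranges over open neighborhoods. Define $\underline{\mathcal R}$ in the same way with $\liminf$. The supremum over $Q$ rules out estimators that simply guess $M_\star(P)$.

To keep expectations finite, we project OLS and our own estimators onto a ball of fixed radius $M_{\max}$, and set them to zero where undefined.

**The Noise Term.** Put $W=Y-\langle M_\star,X\rangle$ and $V=W\Sigma_X^{-1/2}X$, with coordinates $V^a$. The long-run covariance
$$[F,G]=\sum_{t\in\mathbb Z}\operatorname{Cov}_P(F,G_t)$$
is a positive semidefinite form on local functions. Let $\mathcal H(P)$ be the associated Hilbert space. In it, constants vanish and each function equals its shifts. We have $\Sigma_{\rm CLT}=([V^a,V^{a'}])_{a,a'}$.

If $P$ is $r$-dependent and $F$ depends on $\ell$ consecutive observations, splitting time into residue classes modulo $\ell+r$ gives
$$[F,F]\le(\ell+r)\operatorname{Var}F. \tag{2.2}$$

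**Definition 2.1.** For $r$-dependent $P$, let $\mathcal C_r\subset\mathcal H(P)$ be the closed span of the products $(f-Pf)(g-Pg)$, where $f$ is a local function of $Z_{\le0}$ and $g$ is a local function of $Z_{>r}$. Let $s_a$ be the projection of $V^a$ onto $\mathcal C_r^\perp$. Set
$$\Sigma_r(P)=([s_a,s_{a'}])_{a,a'},\qquad \Sigma_\infty(P)=\Sigma_{\rm CLT}(P).$$

## 3 Main Result

**Theorem 3.1.** *Fix an envelope $b$ of range $r\le\infty$ and a law $P\in\mathcal P(b)$ with $\Sigma_X\succ0$.*

*(a) Every sequence of estimators satisfies $\underline{\mathcal R}(\widehat M;P,b)\ge\operatorname{tr}\Sigma_r(P)$.*

*(b) Suppose $\|M_\star\|<M_{\max}$. Then OLS has $\underline{\mathcal R}=\overline{\mathcal R}=\operatorname{tr}\Sigma_{\rm CLT}(P)$. Moreover, there is a sequence of estimators, depending only on $\mathsf Z$, $r$ and $M_{\max}$, with $\overline{\mathcal R}=\operatorname{tr}\Sigma_r(P)$.*

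Several features deserve comment.

- The size of the envelope is irrelevant. A bound decaying like $e^{-e^k}$ is worth no more than one decaying like $k^{-2}$. This holds even if $b=\beta_P$, so that the learner knows the mixing coefficients exactly.
- For finite $r$, OLS is optimal at $P$ if and only if $\sum_t\mathbf E[fV_tg]=0$ for all centered $f$ and $g$ as in Definition 2.1. Optimality is thus a property of three-point correlations.
- Exact independence is not needed for the gain. Suppose $b(r)>0$, $P$ is $r$-dependent, and $Q$ in (2.1) is further required to satisfy $\beta_Q(r+1)\le\varepsilon_n$, where $\varepsilon_n=o(n^{-1/2})$. Then the minimax value is still $\operatorname{tr}\Sigma_r(P)$ (Section A.4). This includes a condition of the form $\beta(\tau)\le c\delta\tau/n$, used in [20, Corollary 3.1], at a fixed block length $\tau=r+1$.
- The theorem is asymptotic, with $d$ fixed and bounded data. It identifies the leading term exactly but does not bound the burn-in.

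The next corollary locates the gap between the two noise levels. In its examples, $\mathsf Z$ is taken large enough to contain the data.

**Corollary 3.1.**

*(i) If $P$ is $m$-dependent and $r\ge2m$, then $\Sigma_r(P)=\Sigma_{\rm CLT}(P)$.*

*(ii) If $m\le r<2m$, there is an $m$-dependent law with $d=1$, $\Sigma_{\rm CLT}=1$ and $\Sigma_r=0$.*

*(iii) Let $(\xi_t,\epsilon_t)$ be iid and uniform on $\{\pm1\}^{d}\times\{\pm1\}$. Put*
$$(X_t,W_t)=\frac1{\sqrt{m+1}}\sum_{j=0}^m(\xi_{t-j},\epsilon_{t-j}),\qquad Y_t=\langle M_\star,X_t\rangle+W_t.$$
*Then for every $r\ge m$,*
$$\operatorname{tr}\Sigma_r=d\sum_{|k|\le r-m}\Big(1-\frac{|k|}{m+1}\Big)_+^2. \tag{3.1}$$

*(iv) For $1\le r<\infty$, the inequality $\operatorname{tr}\Sigma_r<\operatorname{tr}\Sigma_{\rm CLT}$ holds on an open dense subset of the $r$-dependent laws with $\Sigma_X\succ0$.*

Formula (3.1) gives the cost of overestimating the range of dependence. At $r=m$ it equals $d$, the value for iid data. It then increases strictly until $r=2m$, where it reaches the risk of OLS, which exceeds $\frac23(m+1)d$.

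### 3.1 Comparison to Related Work

The bounds of [20], their extension to general classes [21], and the recent bounds for system identification in [22] take the CLT variance of least squares as their benchmark. Theorem 3.1 says when this benchmark is also a limit for other estimators under a mixing assumption. Nagaraj et al. [13] prove a lower bound for the worst Markov chain with a given mixing time. Ours holds near each individual process.

The closest lower bound we know is the preprint [2] on time series with moment restrictions. It embeds perturbed block laws in stationary regenerative processes. Our argument for $r=\infty$ uses the same kind of device, arranged so that the alternatives stay under the given envelope. The main contribution here is the case $r<\infty$. There the answer changes, and the device alone does not suffice, since a regenerative process built from perturbed blocks is in general not $r$-dependent.

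**Further Related Work.** Empirical averages are efficient in nonparametric Markov chain models [15, 7]. Reducing variance through extra moment conditions is the idea behind the generalized method of moments [8, 12]. In moving average models, Walker [19] used sample correlations beyond the order of the model in this way, and Porat [16] studied the inefficiency of sample covariances for Gaussian ARMA processes. These are the parametric antecedents of our upper bound. Regression on overlapping observations is a classical topic in econometrics [9]. Our lower bound uses representations of processes by products of operators, which go back to Heller [10]. For algebraic and operator descriptions of finitely dependent processes, see [1, 17].

## 4 Proof Overview

The lower bound combines an information inequality for regenerative processes (Section 4.1) with a deformation theorem (Section 4.2). The upper bound uses finitely many control variates at a time (Section 4.3).

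### 4.1 Restarts

Let $R=(R_\ell)_{\ell\ge1}$, where $R_\ell$ is a probability measure on $\mathsf Z^\ell$. Cut each edge $\{t,t+1\}$ of $\mathbb Z$ independently with probability $\rho\in(0,1)$. Fill each resulting segment of length $\ell$ with an independent draw from $R_\ell$. This defines a law $\mathsf R_\rho R$. For a law $P$, we define $\mathsf R_\rho P$ using its marginals $P_\ell$.

A given interval of length $\ell$ is a segment with probability $\omega_\rho(\ell)=\rho^2(1-\rho)^{\ell-1}$. Note that $\sum_\ell\omega_\rho(\ell)=\rho$ and $\sum_\ell\ell\,\omega_\rho(\ell)=1$.

**Lemma 4.1.** *Let $P$ be a law.*

*(a) The law $\mathsf R_\rho P$ has one-point marginal $P_1$, and its $\ell$-point marginal is within $\ell\rho$ of $P_\ell$ in total variation. Its mixing coefficients are at most $(1-\rho)^k\beta_P(k)$.*

*(b) Suppose $R^\theta_\ell\to P_\ell$ in total variation as $\theta\to0$, for each $\ell$. Then $\mathsf R_\rho R^\theta\to\mathsf R_\rho P$, and $\limsup_{\theta\to0}\beta_{\mathsf R_\rho R^\theta}(k)\le(1-\rho)^k\beta_P(k)$ for each $k$.*

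*(c) If $R_\ell=P_\ell$ for all $\ell>L$, then $\beta_{\mathsf R_\rho R}(k)\le\beta_P(k)$ for $k\ge2L$.*

**Proposition 4.1.** *For $\theta$ near $0\in\mathbb R^d$, let $R_\ell^\theta$ have a positive density with respect to $R^0_\ell$, polynomial in $\theta$, with score bounded by $C\ell$. Let $I_\ell(\theta)$ be the trace of its Fisher information, and let $J>0$ satisfy $J\ge\sum_\ell\omega_\rho(\ell)I_\ell(0)$. Put $Q^\theta=\mathsf R_\rho R^\theta$, assume $\Sigma_X(Q^0)\succ0$, and put $\psi(\theta)=\Sigma_X(P)^{1/2}M_\star(Q^\theta)$ for a fixed law $P$. Then for all estimators $\widehat\psi_n$ and all small $\theta_0>0$,*
$$\liminf_{n\to\infty}\ \sup_{\|\theta\|\le\theta_0}n\,\mathbf E_{Q^\theta}\|\widehat\psi_n-\psi(\theta)\|^2\ge\frac{(\operatorname{div}\psi(0))^2}{J}.$$

### 4.2 Deforming a Finitely Dependent Process

Fix a finite alphabet. A *series* is a real function on finite words, including the empty word $\emptyset$. For a word $u$, and with $z$ ranging over letters, set
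$$A_u\mu(w)=\mu(uw),\qquad A'_z\mu(w)=\mu(wz),\qquad T=\sum_zA_z,\qquad T'=\sum_zA'_z.$$
Call $\mu$ *consistent* if $T'\mu=\mu$. We identify a law with its word probabilities. The $r$-dependent laws are then the nonnegative solutions of
$$\mu(\emptyset)=1,\qquad T\mu=T'\mu=\mu,\qquad T^rA_u\mu=\mu(u)\,\mu\quad\text{for all }u. \tag{4.1}$$
A *tangent* at such a law $P$ is a solution of the linearized equations
$$\dot P(\emptyset)=0,\qquad T\dot P=T'\dot P=\dot P,\qquad T^rA_u\dot P=\dot P(u)P+P(u)\dot P. \tag{4.2}$$
We measure it by its Fisher information $\|\dot P\|_{\ell,P}^2=\sum_{|w|=\ell}\dot P(w)^2/P(w)$, with $0/0=0$.

Restarts extend to signed series by $\mathsf R_\rho\mu(w)=\mathbf E\prod_i\mu(w^i)$. Here $w^1,w^2,\ldots$ are the pieces of $w$ after cutting each internal edge with probability $\rho$.

**Lemma 4.2.** *Restarts preserve (4.1). If $\dot P$ is a tangent at $P$, then $\dot Q=\frac{d}{d\theta}\mathsf R_\rho(P+\theta\dot P)|_{\theta=0}$ is a tangent at $Q=\mathsf R_\rho P$, and*
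$$\|\dot Q\|_{\ell,Q}^2\le\mathbf E\sum_i\|\dot P\|^2_{\ell_i,P}, \tag{4.3}$$
*where the $\ell_i$ are the lengths of the pieces of a word of length $\ell$. If every letter has positive probability, then for some $c<\infty$ and all words $u,v$,*
$$0<c^{-1}Q(u)Q(v)\le Q(uv)\le c\,Q(u)Q(v). \tag{4.4}$$

The following theorem is the core of the paper.

**Theorem 4.1.** *Let $P$ be an $r$-dependent law on a finite alphabet that satisfies (4.4). Let $\dot P^1,\dots,\dot P^d$ be tangents with $\|\dot P^a\|^2_{\ell,P}=O(\ell)$. For all $\gamma\in(0,1)$ and $\varepsilon>0$ there are series $\mu^\theta$, $\theta\in\mathbb R^d$, with values polynomial in $\theta$, such that:*

*(a) $\mu^0=P$, and every $\mu^\theta$ solves (4.1);*

*(b) $\sum_\ell\gamma^\ell\,\big\|\partial_a\mu^\theta|_{\theta=0}-\dot P^a\big\|_{\ell,P}^2\le\varepsilon$ for each $a$;*

*(c) for each $\rho\in(0,1)$ there is $\theta_0>0$ such that, when $\|\theta\|\le\theta_0$, the series $\mathsf R_\rho\mu^\theta$ is strictly positive and $|\partial_a\log\mathsf R_\rho\mu^\theta(w)|\le|w|/\theta_0$.*

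The idea is that (4.1) holds for any process generated by operators that sum to $T$ on a suitable space. Perturbing the $A_z$ while keeping their sum fixed therefore replaces the quadratic constraints by a linear one. The work is to show that bounded perturbations of finite rank approximate every tangent.

### 4.3 Control Variates

Let $r<\infty$. Enumerate the pairs $(f_j,g_j)$ of monomials in the coordinates of $Z_{\le0}$ and $Z_{>r}$, respectively. For $k\ge1$, put $C=((f_j-Qf_j)(g_j-Qg_j))_{j\le k}$ and
$$\varphi_k(Q)=\min_{\Gamma\in\mathbb R^{d\times k}}\Big\{\sum_a\|V^a-(\Gamma C)^a\|^2_{\mathcal H(Q)}+k^{-1}\|\Gamma\|_F^2\Big\}.$$
The minimizer is $\Gamma_k=[V,C]([C,C]+k^{-1}I)^{-1}$. Under $r$-dependence each bracket is a finite sum, so $\Gamma_k$ is a smooth function of finitely many moments. Replace those moments by sample averages to obtain $\widehat\Gamma_k$. Let $\widehat c_j$ be the sample covariance of $f_j$ and $g_j$ along the trajectory, and define, before projection,
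$$\widehat M^{(k)}=\widehat M_{\rm OLS}-\widehat\Sigma_X^{-1/2}\,\widehat\Gamma_k\,\widehat c.$$

**Proposition 4.2.** *Let $\mathcal K\subset\mathcal P(b)$ be a compact set on which $\Sigma_X\succ0$ and $\|M_\star\|<M_{\max}$. Uniformly on $\mathcal K$, $n\,\mathbf E_Q\mathrm{ER}_Q(\widehat M_{\rm OLS})$ converges to the continuous function $\operatorname{tr}\Sigma_{\rm CLT}(Q)$. If $b$ has range $r<\infty$, then uniformly on $\mathcal K$,*
$$n\,\mathbf E_Q\mathrm{ER}_Q(\widehat M^{(k)})\le\varphi_k(Q)+o(1).$$
*The functions $\varphi_k$ are continuous and decrease pointwise to $\operatorname{tr}\Sigma_r$.*

## 5 Summary

Whether the CLT variance is the noise level of the problem, or only that of OLS, is decided by the range of the mixing assumption.

- If the assumption allows some dependence at every lag, or overstates the true range by a factor of at least two, no estimator improves on OLS.
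- Otherwise, products of past and future can reduce the risk, and they account for all of the possible reduction.

We leave open how many samples are needed before the smaller noise level is attained.

## References

[1] J. Aaronson, D. Gilat, M. Keane, V. de Valk. An algebraic construction of a class of one-dependent processes. *Ann. Probab.* 17, 1989.

[2] *Semiparametric efficiency bounds for moment restriction models with time series observations.* arXiv:2612.30007, 2026.

[3] R. Burton, M. Goulet, R. Meester. On 1-dependent processes and $k$-block factors. *Ann. Probab.* 21, 1993.

[4] P. Doukhan. *Mixing: Properties and Examples.* Springer, 1994.

[5] H. L. Van Trees. *Detection, Estimation, and Modulation Theory, Part I.* Wiley, 1968.

[6] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[7] P. Greenwood, W. Wefelmeyer. Efficiency of empirical estimators for Markov chains. *Ann. Statist.* 23, 1995.

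[8] L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica* 50, 1982.

[9] L. P. Hansen, R. Hodrick. Forward exchange rates as optimal predictors of future spot rates. *J. Polit. Econ.* 88, 1980.

[10] A. Heller. On stochastic processes derived from Markov chains. *Ann. Math. Statist.* 36, 1965.

[11] D. Hsu, S. Kakade, T. Zhang. Random design analysis of ridge regression. *COLT*, 2012.

[12] Y. Kitamura. Empirical likelihood methods with weakly dependent processes. *Ann. Statist.* 25, 1997.

[13] D. Nagaraj, X. Wu, G. Bresler, P. Jain, P. Netrapalli. Least squares regression with Markovian data: fundamental limits and algorithms. *NeurIPS*, 2020.

[14] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166, 2016.

[15] S. Penev. Efficient estimation of the stationary distribution for exponentially ergodic Markov chains. *J. Statist. Plann. Inference* 27, 1991.

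[16] B. Porat. Some asymptotic properties of the sample covariances of Gaussian autoregressive moving-average processes. *J. Time Series Anal.* 8, 1987.

[17] V. de Valk. Hilbert space representations of $m$-dependent processes. *Ann. Probab.* 21, 1993.

[18] A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 2000.

[19] A. M. Walker. Large-sample estimation of parameters for moving-average models. *Biometrika* 48, 1961.

[20] I. Ziemann, S. Tu, G. J. Pappas, N. Matni. The noise level in linear regression with dependent data. *NeurIPS*, 2023.

[21] I. Ziemann, S. Tu, G. J. Pappas, N. Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928, 2024.

[22] Y. Zhou, S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270, 2026.

## A Proofs

### A.1 Proofs for Restarts

**Proof of Lemma 4.1.** The claims about marginals and weak convergence follow by conditioning on the cuts.

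For the mixing coefficients, suppose that the conditional distributions of $Z_{\le0}$ and of $Z_{\ge k}$ given the cuts depend on disjoint sets of edges. The product of their marginals is then the average of the conditional products. Hence $\beta(k)$ is at most the average of its conditional versions.

In (a), the two sets are the edges left of $0$ and the edges right of $k$. The conditional coefficient is zero if one of the $k$ edges in between is cut, and it is at most $\beta_P(k)$ otherwise.

In (b), refill the segments containing $0$ or $k$ from $P$ instead of $R^\theta$. By dominated convergence, this changes the distribution of the entire sequence by $o(1)$ in total variation. The argument for (a) applies to the refilled sequence.

In (c), the two sets are the edges left of site $L$ and the edges right of site $k-L$. A segment containing both $0$ and $k$ is longer than $L$, so it is filled from $P$. ∎

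**Proof of Proposition 4.1.** Reveal to the learner the positions and full contents of all segments meeting $[1,n]$. The trace of the Fisher information in this experiment is
$$\sum_\ell(n+\ell-1)\omega_\rho(\ell)I_\ell(\theta)=nJ(\theta)+O(1),\qquad J(\theta)=\sum_\ell\omega_\rho(\ell)I_\ell(\theta).$$
Let $p$ be a smooth prior density of finite Fisher information, supported in $\|\theta\|\le\theta_0$. The multivariate van Trees inequality ([5]; [6, Theorem 1], with identity weights) states that
$$\int\mathbf E_\theta\|\widehat\psi_n-\psi(\theta)\|^2p\ \ge\ \frac{\big(\int p\operatorname{div}\psi\big)^2}{\int(nJ(\theta)+O(1))\,p+\int\|\nabla p\|^2/p}.$$
The one-point marginal is given by
$$Q^\theta F(Z_0)=\sum_\ell\omega_\rho(\ell)\,R_\ell^\theta\Big(\sum_{t\le\ell}F(Z_t)\Big). \tag{A.1}$$
The score bound and dominated convergence show that $J(\theta)$ and $\operatorname{div}\psi(\theta)$ are continuous. Multiply by $n$, let $n\to\infty$, and then shrink the support of $p$ to $0$. ∎

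**Proof of Lemma 4.2.** Let $\mu$ solve (4.1), and fix the cuts. Summing $\prod_i\mu(w^i)$ over the first or last letter deletes that letter. Summing it over the $r$ letters between $u$ and $v$ gives the corresponding product for $u$ times the one for $v$. This follows from $T\mu=T'\mu=\mu$ if some edge between $u$ and $v$ is cut, and from the last equation of (4.1) otherwise. Averaging over the cuts gives (4.1) for $\mathsf R_\rho\mu$. The computation remains valid modulo $\theta^2$, so restarts also preserve tangents.

For fixed cuts, Fisher information adds over the independent pieces. Convexity of $(x,y)\mapsto x^2/y$ then gives (4.3).

Cutting between $u$ and $v$ shows that $Q(uv)\ge\rho Q(u)Q(v)$. In particular, $Q(zv)\ge p\,Q(v)$ with $p=\rho\min_zQ(z)$. Let $v'$ be $v$ with its first $\min(r,|v|)$ letters removed. By $r$-dependence, $Q(uv)\le Q(u)Q(v')\le p^{-r}Q(u)Q(v)$. ∎

### A.2 Proof of Theorem 4.1

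Fix $\gamma_1\in(\gamma,1)$. Let $\mathcal S$ be the Hilbert space of series with norm
$$\|\mu\|^2=\sum_w\gamma_1^{|w|}\mu(w)^2/P(w).$$
Fix a letter $z_0$, and define $S\mu(\emptyset)=\mu(\emptyset)$ and $S\mu(zw)=\mathbf 1\{z=z_0\}\mu(w)$. The operator $S$ preserves consistency, and $TS=I$. By (4.4), the operators $A_z$, $A_z'$ and $S$ are bounded on $\mathcal S$ and preserve the property $\sup_w|\mu(w)|/P(w)<\infty$.

Define the linear spaces
$$\mathcal E=\{\mu\text{ consistent}:\ T^rA_u\mu=\mu(u)P\text{ for all }u\},\qquad\mathcal E_\infty=\{\mu\in\mathcal E:\ \sup_w|\mu(w)|/P(w)<\infty\}.$$
Both contain $P$ and are invariant under each $A_z$. Moreover, $\mathcal E_\infty\subset\mathcal S$, and $\mathcal E\cap\mathcal S$ is closed in $\mathcal S$.

#### A.2.1 Correction step

We will twice need to correct a linear map so that it respects $T$. The formula below is a homotopy of a kind familiar from homological algebra.

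**Lemma A.1.** *Let $\Theta$ be a linear operator on a vector space $\mathcal D$. Let $\sigma$ map $\mathcal D$ linearly to consistent series vanishing at $\emptyset$. Suppose that $T^r\sigma=0=\sigma\Theta^r$ and that $N=T\sigma-\sigma\Theta$ takes values in $\mathcal E$. Then*
$$\kappa=\sum_{i=0}^{r-1}S^{i+1}N\Theta^i$$
*takes values in $\mathcal E$, these values vanish at $\emptyset$, and $T(\sigma-\kappa)=(\sigma-\kappa)\Theta$.*

*Proof.* The values of $N$, and hence those of $\kappa$, are consistent and vanish at $\emptyset$. Since $N\Theta^r=0$,
$$A_z\kappa=\mathbf 1\{z=z_0\}(N+\kappa\Theta). \tag{A.2}$$
Summing over $z$ proves the last assertion. By telescoping,
$$T^r\kappa=\sum_{i<r}T^{r-1-i}N\Theta^i=T^r\sigma-\sigma\Theta^r=0.$$
So each $\kappa x$ satisfies the defining equation of $\mathcal E$ at $u=\emptyset$. By (A.2), it satisfies the equation at all other $u$ provided $\kappa\Theta x\in\mathcal E$. Since $\kappa\Theta^r=0$, downward induction on $j$ gives $\kappa\Theta^jx\in\mathcal E$ for $j=r,\dots,0$. ∎

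#### A.2.2 Truncation step

**Lemma A.2.** *The space $\mathcal E_\infty$ is dense in $\mathcal E\cap\mathcal S$.*

*Proof.* Let $\mathcal F_k=\operatorname{span}\{A_uP:|u|\le k\}\subset\mathcal E_\infty$. For $\mu\in\mathcal D=\mathcal E\cap\mathcal S$, let $\sigma\mu$ be the orthogonal projection of $\mu-\mu(\emptyset)P$ onto $\{\nu\in\mathcal F_{k+r}:\nu(\emptyset)=0\}$. Since $T^r\mu=\mu(\emptyset)P$ on $\mathcal E$, Lemma A.1 applies with $\Theta=T$. Put
$$\Lambda_k\mu=\mu(\emptyset)P+(\sigma-\kappa)\mu.$$
This operator takes values in $\mathcal E_\infty$, preserves the value at $\emptyset$, and commutes with $T$. Its norm is bounded uniformly in $k$. It also fixes $\mathcal F_k$, because $NT^i$ vanishes on $\mathcal F_k$ for $i<r$.

Given $\nu\in\mathcal E\cap\mathcal S$, define $\nu^k$ to agree with $\nu$ on words shorter than $k$, and set
$$A_u\nu^k=\Lambda_kA_u\nu\qquad\text{for }|u|=k.$$
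This series is consistent, and by (4.4) it is bounded by a multiple of $P$. We check that $T^rA_u\nu^k=\nu^k(u)P$ for each $u$.

- If $|u|\ge k$, this holds because $A_u\nu^k\in\mathcal E$.
- If $j=k-|u|\in[1,r]$, then $T^rA_u\nu^k=T^{r-j}\Lambda_kT^jA_u\nu=\Lambda_kT^rA_u\nu=\nu(u)P$.
- If $|u|<k-r$, take any $v$ of length $k-r-|u|$. Then $A_vT^rA_u\nu^k=\Lambda_kA_vT^rA_u\nu=\nu(u)A_vP$. A consistent series is determined by its images under these $A_v$, so the equation follows.

Thus $\nu^k\in\mathcal E_\infty$. Using (4.4) twice,
$$\sum_{|w|\ge k}\gamma_1^{|w|}\frac{\nu^k(w)^2}{P(w)}\le c\sum_{|u|=k}\frac{\gamma_1^k}{P(u)}\|\Lambda_kA_u\nu\|^2\le c^2\|\Lambda_k\|^2\sum_{|w|\ge k}\gamma_1^{|w|}\frac{\nu(w)^2}{P(w)}.$$
The right side tends to zero, so $\nu^k\to\nu$. ∎

#### A.2.3 Decomposition step

Let $\eta_h(u)=P(uh)$, and let $\mathcal L\subset\mathcal S$ be the closed span of the $\eta_h$ over all words $h$. Put $\mathcal L_0=\{\eta\in\mathcal L:\eta(\emptyset)=0\}$. We have $A'_z\eta_h=\eta_{zh}$. For $\eta\in\mathcal L$, stationarity gives $T'\eta(\emptyset)=\eta(\emptyset)$, and $r$-dependence gives $T'^r\eta=\eta(\emptyset)P$. Hence
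$$A_z'\mathcal L\subset\mathcal L,\qquad T'\mathcal L_0\subset\mathcal L_0,\qquad T'^r\mathcal L_0=\{0\}. \tag{A.3}$$

We view elements of the Hilbert tensor product $\mathcal S\otimes\mathcal S$ as kernels $K(u,v)$. A kernel belongs to $\mathcal L\otimes(\mathcal E\cap\mathcal S)$ exactly when its columns $K(\cdot,v)$ lie in $\mathcal L$ and its rows $K(u,\cdot)$ lie in $\mathcal E$. On kernels, $A'_z$ and $T'$ act on $u$, while $A_z$, $T$ and $S$ act on $v$.

**Lemma A.3.** *If $\dot P$ is a tangent with $\|\dot P\|_{\ell,P}^2=O(\ell)$, there are kernels $D_z\in\mathcal L\otimes(\mathcal E\cap\mathcal S)$ such that*
$$\sum_zD_z=0,\qquad\dot P(w)=\sum_{w=uzv}D_z(u,v). \tag{A.4}$$

*Proof.* Set
$$H(u,v)=\dot P(uv)-\dot P(u)P(v)-P(u)\dot P(v).$$
By (4.4) and the growth assumption, each of the three terms lies in $\mathcal S\otimes\mathcal S$. The rows of $H$ are consistent and vanish at $\emptyset$. For every word $h$, (4.2) gives
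$$(T^rA_hH)(u,v)-H(u,h)P(v)=\big(P(uh)-P(u)P(h)\big)\dot P(v). \tag{A.5}$$
Taking $h=\emptyset$ shows that $T^rH=0$.

Let $G_0$ be obtained by projecting each column of $H$ orthogonally onto $\mathcal L_0$. Projection preserves linear relations among columns. So the rows of $G_0$ are consistent and vanish at $\emptyset$, and $T^rG_0=0$. The right side of (A.5) has columns in $\mathcal L_0$, so the rows of $H-G_0$ lie in $\mathcal E$.

Put $G(u,v)=P(u)\dot P(v)+G_0(u,v)$ and $\nabla_z=A_z-A'_z$. The columns of $G$ lie in $\mathcal L$, and by (A.3) so do those of $\nabla_zG$. The kernel
$$\dot P(uv)-G(u,v)=\dot P(u)P(v)+(H-G_0)(u,v)$$
has rows in $\mathcal E$, and $\nabla_z$ annihilates the kernel $\dot P(uv)$. Therefore $\nabla_zG$ has rows in $\mathcal E$. So does
$$\sum_z\nabla_zG=(T-T')G_0.$$

It remains to make this sum vanish. Apply Lemma A.1 on the formal span of words, with $\Theta u=\sum_zuz$ and $\sigma u=G_0(u,\cdot)$. The hypothesis $\sigma\Theta^r=0$ follows from (A.3). The resulting map $\kappa$ has kernel
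$$K=\sum_{i<r}S^{i+1}T'^i(T-T')G_0\in\mathcal S\otimes\mathcal S.$$
Its columns lie in $\mathcal L_0$, and its rows lie in $\mathcal E$ and vanish at $\emptyset$. The kernels $D_z=\nabla_z(G-K)$ thus lie in the required space and sum to zero. Finally, the sum in (A.4) telescopes to
$$(G-K)(\emptyset,w)-(G-K)(w,\emptyset)=\dot P(w).\qquad∎$$

#### A.2.4 Finishing the proof of Theorem 4.1

Apply Lemma A.3 to $\dot P^a$. By Lemma A.2, each $D_z$ with $z\ne z_0$ can be approximated by a finite sum $\sum_i\eta_{h_i}\otimes\nu^{a}_{z,i}$ with $\nu^a_{z,i}\in\mathcal E_\infty$. Use a common finite list of words $h_i$, and set $\nu^a_{z_0,i}=-\sum_{z\ne z_0}\nu^a_{z,i}$. This approximates $D_{z_0}$ as well.

Define operators on $\mathcal E$ and series $\mu^\theta$ by
$$A_z^\theta\nu=A_z\nu+\sum_{a,i}\theta_a\,\nu(h_i)\,\nu^a_{z,i},\qquad\mu^\theta(w_1\cdots w_\ell)=(A^\theta_{w_\ell}\cdots A^\theta_{w_1}P)(\emptyset).$$

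*(a)* We have $\mu^0=P$ and $\sum_zA_z^\theta=T$. The equations (4.1) follow from $TP=P$ together with the identities $T\nu(\emptyset)=\nu(\emptyset)$ and $T^r\nu=\nu(\emptyset)P$, valid on $\mathcal E$.

*(b)* By the product rule,
$$\partial_a\mu^\theta(w)\big|_{\theta=0}=\sum_{w=uzv}\sum_i\eta_{h_i}(u)\nu^a_{z,i}(v).$$
Let $\Delta_z$ be the error made in approximating $D_z$. By (A.4), Cauchy–Schwarz and (4.4), the sum in (b) is at most
$$C\,\sup_\ell\big\{\ell(\gamma/\gamma_1)^\ell\big\}\sum_z\|\Delta_z\|^2,$$
where $C$ depends only on $P$. This can be made smaller than $\varepsilon$.

*(c)* Put $L_z^\theta\nu=A_z^\theta\big((1-\rho)\nu+\rho\,\nu(\emptyset)P\big)$. Expanding the product shows that
$$\mathsf R_\rho\mu^\theta(w)=(L^\theta_{w_\ell}\cdots L^\theta_{w_1}P)(\emptyset). \tag{A.6}$$
Let $\nu\in\mathcal E$ be nonnegative. Consistency gives $0\le\nu(h)\le\nu(\emptyset)$ for all $h$. By (4.4), $A_zP\ge c_1P$ for some $c_1>0$. Since each $\nu^a_{z,i}$ is bounded by a multiple of $P$,
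$$L_z^\theta\nu\ge(\rho c_1-C_1\|\theta\|)\,\nu(\emptyset)P.$$
Choose $\theta_0$ so that the coefficient is positive for $\|\theta\|\le2\theta_0$. Then (A.6) is strictly positive.

For $\|\theta\|\le\theta_0$, both operators $L_z^\theta\pm\theta_0\partial_aL_z^\theta=L_z^{\theta\pm\theta_0e_a}$ preserve nonnegativity. Replacing one factor in (A.6) by $\theta_0\partial_aL^\theta_z$ therefore gives a number of modulus at most $\mathsf R_\rho\mu^\theta(w)$. Summing over the $|w|$ factors proves the score bound. ∎

### A.3 Proof of Proposition 4.2

Let $\bar F_n$ be the average of a local function $F$ over the shifts whose windows lie in $[1,n]$. Recall that $|\operatorname{Cov}(f,g)|\le4\|f\|_\infty\|g\|_\infty\beta(k)$ when $f$ and $g$ are separated by lag $k$ [4]. Hence $n\operatorname{Var}_Q\bar F_n\to[F,F]$ uniformly on $\mathcal P(b)$. If $F$ is continuous, the limit is continuous in $Q$.

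Expand the fourth moment of $\bar F_n-QF$ and split each ordered quadruple of times at its largest gap. The same covariance inequality gives, uniformly on $\mathcal P(b)$,
$$\mathbf E_Q(\bar F_n-QF)^4\le C\Big(n^{-2}+n^{-3}\sum_{k\le n}k^2b(k)\Big)=o(1/n), \tag{A.7}$$
where the last step uses the summability of $b$.

Each estimator in the proposition has the form $\Psi(\bar\Phi_n)$, where $\Phi$ is a finite vector of monomials. The map $\Psi$ is bounded, and it is smooth near the compact set $\{Q\Phi:Q\in\mathcal K\}$. Its first-order Taylor remainder at $Q\Phi$ is therefore at most $C\|\bar\Phi_n-Q\Phi\|^2$ everywhere. By (A.7), uniformly on $\mathcal K$,
$$n\,\mathbf E_Q\big\|\Sigma_X^{1/2}\big(\Psi(\bar\Phi_n)-\Psi(Q\Phi)\big)\big\|^2\to\sum_a[\phi^a,\phi^a],\qquad\phi=\Sigma_X^{1/2}\nabla\Psi(Q\Phi)\,\Phi, \tag{A.8}$$
and the limit is continuous in $Q$.

For OLS, $\Psi(Q\Phi)=M_\star$ and $\phi=V$ up to a constant. For $\widehat M^{(k)}$, the population value of $\widehat c$ is zero and its linearization is $C$. Hence $\Psi(Q\Phi)=M_\star$ again, and $\phi=V-\Gamma_kC$ up to a constant. The limit in (A.8) is then at most $\varphi_k(Q)$.

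The formula for $\Gamma_k$ shows that $\varphi_k$ is continuous. By definition it decreases, as $k\to\infty$, to the sum of the squared distances from the $V^a$ to the span of all centered monomial products. Polynomials are dense in $L^2$ on each finite window, and the two factors of a product are independent. By (2.2), this span is therefore dense in $\mathcal C_r$, and the limit is $\operatorname{tr}\Sigma_r$. ∎

### A.4 Finishing the proof of Theorem 3.1

**Upper bound.** Proposition 4.2 gives the claim about OLS, which also settles $r=\infty$.

For $r<\infty$, let $\mathcal K_k$ be the compact set of $r$-dependent laws with $\Sigma_X\succeq I/k$ and $\|M_\star\|\le M_{\max}-1/k$. Choose $n_1<n_2<\cdots$ so that, for $n\ge n_k$, the normalized risk of $\widehat M^{(k)}$ is at most $\varphi_k+1/k$ on $\mathcal K_k$. Use $\widehat M^{(k)}$ when $n_k\le n<n_{k+1}$.

For small $\mathcal U$, the set $\mathcal U\cap\mathcal P(b)$ lies in $\mathcal K_k$ for all large $k$. By monotonicity and continuity of the $\varphi_j$, we get $\overline{\mathcal R}\le\varphi_j(P)$ for every $j$. Let $j\to\infty$.

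**Lower bound.** Write $\mathsf v=\operatorname{tr}\Sigma_r(P)$, and assume $\mathsf v>0$. Fix $\eta\in(0,1)$ and an open $\mathcal U\ni P$ on which $\Sigma_X(Q)\succeq(1-\eta)\Sigma_X(P)$. On $\mathcal U$, the excess risk is at least $1-\eta$ times the loss in Proposition 4.1. It therefore suffices to build families $Q^\theta$ that lie in $\mathcal U\cap\mathcal P(b)$ for small $\theta$, with $(\operatorname{div}\psi(0))^2/J$ arbitrarily close to $\mathsf v$.

Differentiating the normal equations gives
$$\partial_a\psi(0)=\partial_a\,Q^\theta\widetilde V\big|_{\theta=0},\qquad\widetilde V=\Sigma_X(P)^{1/2}\Sigma_X(Q^0)^{-1}X\big(Y-\langle M_\star(Q^0),X\rangle\big). \tag{A.9}$$

*Case $r=\infty$.* Set $R_\ell^\theta=(1+\langle\theta,\sum_{t\le\ell}V_t\rangle)P_\ell$ for $\ell\le L$, and $R^\theta_\ell=P_\ell$ for $\ell>L$. For small $\rho$ and then small $\theta$, the law $Q^\theta=\mathsf R_\rho R^\theta$ lies in $\mathcal U$. It obeys the envelope at lags $k\ge2L$ by Lemma 4.1(c). It obeys it at the finitely many other lags by Lemma 4.1(b), because $b(k)>0$.

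Here $\widetilde V=V$. By (A.1) and (A.9), we may take
$$J=\operatorname{div}\psi(0)=\sum_{\ell\le L}\omega_\rho(\ell)\,\mathbf E\Big\|\sum_{t\le\ell}V_t\Big\|^2.$$
Since $\ell^{-1}\mathbf E\|\sum_{t\le\ell}V_t\|^2\to\mathsf v$, this tends to $\mathsf v$ as $L\to\infty$ and then $\rho\to0$.

*Case $r<\infty$.* Let $q:\mathsf Z\to\mathsf Z$ round to a fine finite grid. Let $P'$ be the law of $(q(Z_t))$, with letters of probability zero discarded. Rounding does not increase mixing coefficients. Define
$$\dot P'^a(w)=\big[s_a,\ \mathbf 1\{(q(Z_1),\dots,q(Z_{|w|}))=w\}\big].$$
Shift invariance of the bracket and $s_a\perp\mathcal C_r$ give (4.2). By Cauchy–Schwarz and (2.2),
$$\sum_a\|\dot P'^a\|^2_{\ell,P'}\le(\ell+r)\,\mathsf v.$$

Restart once to obtain $P''=\mathsf R_\rho P'$ and tangents $\dot P''^a$. Their values on single letters are unchanged. By Lemma 4.2, $P''$ satisfies (4.4). A word of length $\ell$ is cut into $1+\rho(\ell-1)$ pieces on average, so (4.3) gives
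$$\sum_a\|\dot P''^a\|^2_{\ell,P''}\le(1+\rho r)(\ell+r)\,\mathsf v. \tag{A.10}$$

Apply Theorem 4.1 to $P''$ with $\gamma=(1-\rho)^2$. Put $R^\theta=\mathsf R_\rho\mu^\theta$ and $Q^\theta=\mathsf R_\rho R^\theta$. For small $\theta$, both are $r$-dependent laws, and the marginals of $R^\theta$ satisfy the hypotheses of Proposition 4.1.

If the grid is fine and $\rho$ is small, Lemma 4.1(a) gives $Q^0\in\mathcal U$ and $R^0\in\mathcal P(b)$. Since $b(k)>0$ for $k\le r$, Lemma 4.1(b) then gives $Q^\theta\in\mathcal U\cap\mathcal P(b)$ for small $\theta$.

Two rounds of cuts at rate $\rho$ amount to one round at rate $\rho'=1-\gamma\le2\rho$. Hence (4.3) yields
$$\sum_\ell\omega_\rho(\ell)I_\ell(0)\le\sum_\ell\omega_{\rho'}(\ell)\sum_a\big\|\partial_a\mu^\theta|_{\theta=0}\big\|^2_{\ell,P''}.$$
Let $\varepsilon\to0$ in Theorem 4.1(b). By (A.10), the right side converges to a limit no larger than $(1+\rho r)(1+2\rho r)\mathsf v$.

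The one-point marginal of $Q^\theta$ is $z\mapsto\mu^\theta(z)$. So by (A.9), in the same limit,
$$\operatorname{div}\psi(0)\to\sum_a[s_a,\widetilde V^a\circ q].$$
As the grid is refined, $\widetilde V\circ q\to V$ uniformly. By (2.2), the last sum tends to $\sum_a[s_a,V^a]=\mathsf v$. Letting $\rho\to0$ completes the proof. ∎

**Approximate independence.** Consider the class described in the third remark of Section 3. It contains $\mathcal P(b\,\mathbf 1_{\{k\le r\}})$, so the lower bound persists.

For the upper bound, fix $k$ and keep the map $\Psi$ that defines $\widehat M^{(k)}$. It is smooth near $P\Phi$, so (A.8) holds on a compact neighborhood of $P$ in $\mathcal P(b)$. The limit is continuous and at most $\varphi_k(P)$ at $P$. The covariance inequality gives $\Psi(Q\Phi)-M_\star(Q)=O(\varepsilon_n)$, which is negligible because $n\varepsilon_n^2\to0$. Now take the infimum over $k$. ∎

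### A.5 Proof of Corollary 3.1

*(i)* Let $f$ and $g$ be centered functions of $Z_{\le0}$ and $Z_{>r}$. If $t>m$, then $f$ is independent of $(V_t,g)$. If $t\le m$, then $g$ is independent of $(f,V_t)$. Thus $\mathbf E[fV_tg]=0$ for all $t$, and $V^a\perp\mathcal C_r$.

*(ii)* Take $X_t=\xi_t$ and $Y_t=\xi_{t+m}$ for iid signs $\xi_t$. Then $M_\star=0$, and the $V_t=\xi_t\xi_{t+m}$ are orthonormal. Also $V_m=Y_0X_{2m}\in\mathcal C_r$.

*(iii)* Put $c_k=(1-|k|/(m+1))_+$, and let $F(\lambda)=\sum_kc_ke^{ik\lambda}$ be the Fejér kernel. We have $[W_0X_j^a,W_0X_k^a]=\sum_tc_tc_{t+k-j}$. So $W_0X_k^a\mapsto Fe^{ik\lambda}$ extends to an isometry of the complexified span into $L^2(d\lambda/2\pi)$. It sends $V^a$ to $F$, and the terms with $|k|>r$ belong to $\mathcal C_r$.

A function $h\in L^2$ is orthogonal to all $Fe^{ik\lambda}$ with $|k|>r$ exactly when $hF$ is a trigonometric polynomial of degree at most $r$. The kernel $F$ has degree $m$ and has $m$ double zeros on the circle. Square integrability of $h$ forces $hF$ to vanish to second order at each of them. Hence these $h$ are precisely the trigonometric polynomials of degree at most $r-m$. Projecting $F$ onto them gives
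$$[s_a,s_a]\le\sum_{|k|\le r-m}c_k^2.$$

For the reverse inequality, extend the bracket to local functions of $(\xi_t,\epsilon_t)$. The functions $G^k=\epsilon_0\xi_k^a$ are orthonormal, and $[V^a,G^k]=c_k$. In a generator of $\mathcal C_r$, one factor depends on the signs at times $\le0$ and the other on the signs at times $>r-m$. If $|k|\le r-m$, no shift of $G^k$ involves both sets of times, so $G^k\perp\mathcal C_r$. Therefore $[s_a,G^k]=c_k$, and Bessel's inequality gives (3.1).

*(iv)* By Proposition 4.2, $\operatorname{tr}\Sigma_r$ is upper semicontinuous and $\operatorname{tr}\Sigma_{\rm CLT}$ is continuous. So the set is open.

For density, let $P$ be $r$-dependent with $\Sigma_X\succ0$. Let $P^*$ be the law of $(\xi_t,\xi^1_{t+r})$ for iid uniform sign vectors $\xi_t$, scaled to lie in $\mathsf Z$. Run the two processes independently. At each time, independently, report the second with probability $\alpha$ and the first otherwise. The resulting law is $r$-dependent and tends to $P$ as $\alpha\to0$. Under it,
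$$\big[WX^1,\ (Y_0-\mathbf EY)(X^1_{2r}-\mathbf EX^1)\big]$$
is a rational function of $\alpha\in[0,1]$. As in (ii), it is nonzero at $\alpha=1$, so it is nonzero for all sufficiently small $\alpha>0$. For those $\alpha$, some $V^a$ is not orthogonal to $\mathcal C_r$. ∎
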